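# Sharp Lipschitz Bounds for Involutive Neural MCMC on Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Every involutive neural network, in the sense of Spanbauer, Freer and Mansinghka, is conjugate to a linear involution. We call the number $b$ of eigenvalues $-1$ its *rank*. The rank is set by the central block and cannot be changed by depth or training. We determine what it costs when the target on $\mathbb R^n$ and the auxiliary variables are standard Gaussian. We prove that an $L$-Lipschitz network of rank $b$ has expected squared jump distance at most $81b^2L^{2b}$, whatever its size and number of auxiliary variables. We also construct matching volume-preserving networks, of unrestricted size. It follows that the least Lipschitz constant with which one Metropolis–Hastings step gives an independent sample, to fixed total variation accuracy $\varepsilon\le1/2$, is $\Theta(n^{1/(2b)})$, uniformly in $n$ and $b$. This is $\Theta(n^{1/4})$ for rank 2, the rank used in their universality theorem, and it is bounded exactly when $b=\Omega(\log n)$. Rejections are essential: for fixed $b$, a rejection-free network needs a global Lipschitz constant $\Omega(\sqrt{n/\log n})$.

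## 1 Introduction

Many Markov Chain Monte Carlo (MCMC) algorithms draw an auxiliary variable, apply a self-inverse map to the enlarged state, and accept or reject the result [4, 5]. Their speed depends on how far this map can move a typical point without being rejected.

Neural MCMC learns the map [2, 3]. Spanbauer, Freer and Mansinghka [1] introduced networks that are self-inverse by design, with invertible layers arranged symmetrically around one central block. They proved a universal approximation theorem for the resulting proposals, using a central block that only exchanges two pairs of coordinates. This suggests that the choice of central block is immaterial once the other layers are expressive enough.

That theorem controls neither the acceptance probability nor the derivatives of the network. For normalizing flows, universality has since been strengthened: well-conditioned log-concave targets can be approximated by flows whose Lipschitz constants do not depend on the dimension [7]. We ask how far the same strengthening is possible for involutive networks.

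**Contributions.** This paper answers the question, up to a constant factor, for a standard Gaussian target on $\mathbb R^n$ with standard Gaussian auxiliary variables.

1. This paper identifies an invariant of an involutive network, its rank $b$, which is inherited from the central block.
2. This paper proves that an $L$-Lipschitz network of rank $b$ needs at least $n/(90bL^b)^2$ steps to decorrelate, for any depth, width and number of auxiliary variables.
3. This paper constructs volume-preserving networks of rank $b$, of unrestricted size, that decorrelate in one step to any fixed accuracy with $L=O(n^{1/(2b)})$. The constant depends only on the accuracy.
4. This paper shows that a globally $L$-Lipschitz network that never rejects has expected squared jump distance $O(b^2L^2\log 9L)$, so the factor $L^{2b}$ requires rejections.

We first describe the sampler and earlier work (Section 2), then define the rank and state the main theorem (Section 3). We prove the lower bound by combining the Borsuk–Ulam theorem with Gaussian interpolation (Section 4), and attain it with a construction on $b$ nested scales (Section 5).

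## 2 Background

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. We also write $\gamma$ for this measure or its density. Let $x_{i..j}$ denote coordinates $i$ through $j$ of $x$. Vector norms are Euclidean and matrix norms are operator norms.

The state is $\phi\in\mathbb R^n$, the auxiliary variable is $\psi\in\mathbb R^m$, and $N=n+m$. Given an involution $\mathcal I$ of $\mathbb R^N$, one step draws a fresh $\psi\sim\gamma_m$, sets $z=(\phi,\psi)$, and moves to $(\mathcal Iz)_{1..n}$ with probability $a(z)$.

We call $a$ **valid** if the measure $\nu=a\gamma_N$ is $\mathcal I$-invariant. The chain is then reversible with respect to $\gamma_n$. For volume-preserving $\mathcal I$, the Metropolis–Hastings rule $a(z)=\min(1,\gamma(\mathcal Iz)/\gamma(z))$ is valid.

For the stationary chain $\phi_0,\phi_1,\dots$, define
$$\mathrm{ESJD}=\mathbb E|\phi_1-\phi_0|^2,\qquad \Delta(t)=\|\mathrm{Law}(\phi_0,\phi_t)-\gamma_{2n}\|_{\rm TV},\qquad \mathrm{rej}=1-\nu(\mathbb R^N).$$
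These are the expected squared jump distance, which underlies the training objective of [3], the distance from independence after $t$ steps, and the rejection probability.

Lipschitz constants govern the numerical stability of invertible networks [6]. Known lower bounds on them for generative models come from difficult targets, with mismatched supports, separated modes or heavy tails [8, 9, 10]. Volume preservation imposes its own restrictions [11]. None of these applies here. Our target is Gaussian, and the isometry $(\phi,\psi)\mapsto(\psi,\phi)$ samples it exactly, so the obstruction comes from the architecture.

The closest geometric result is Gromov's waist theorem [12]. It says that some fiber of any continuous map $\mathbb R^N\to\mathbb R^b$ has neighborhoods of Gaussian measure at least as large as those of a linear subspace of codimension $b$. We need to locate one specified fiber, the fixed set of $\mathcal I$, and the waist theorem does not do this.

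## 3 The Rank of an Involutive Network

Let $\Sigma_b$ negate the first $b$ coordinates of $\mathbb R^N$.

**Definition 3.1 (Rank).** An involution $\mathcal I$ of $\mathbb R^N$ has **rank** $b$ if $\mathcal I=g^{-1}\circ\Sigma_b\circ g$ for some homeomorphism $g$ of $\mathbb R^N$.

The fixed set is then homeomorphic to $\mathbb R^{N-b}$, so the rank is unique.

The **involutive networks** of [1] are generated by three kinds of block. We assume continuous activations, so that invertible networks are homeomorphisms.

- A **function block** $(x,x')\mapsto(g^{-1}(x'),g(x))$ is conjugate to the swap of $x$ and $x'$ by $(x,x')\mapsto(g(x),x')$. It has rank $N/2$.
- A **permutation block** made of $b$ disjoint transpositions has rank $b$.
- A **matrix block** $\mathrm{Id}-2vw^{\top}/(v\cdot w)$ has rank 1.

From an involutive network $\mathcal J$, one may form $\mathcal I\circ\mathcal J\circ\mathcal I$ with $\mathcal I$ an involutive network, or $g^{-1}\circ\mathcal J\circ g$ with $g$ an invertible network. Both are conjugates of $\mathcal J$. By induction, every involutive network has the rank of its central block.

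Let $B_N\subset\mathbb R^N$ be the closed ball of radius $6\sqrt N$ about the origin.

**Definition 3.2 (Optimal Lipschitz constant).** Let $L^*(n,b,\varepsilon)$ be the infimum of all $L\ge1$ such that some involutive network of rank $b$ is $L$-Lipschitz on $B_N$ and achieves $\Delta(1)\le\varepsilon$. Any $m$ and any valid acceptance function are allowed.

**Theorem 3.3 (Main theorem).** *For each $\varepsilon\in(0,1/2]$ there is $C_\varepsilon$ such that, for all $n,b\ge1$,*
$$\tfrac1{90}\,n^{1/(2b)}\le L^*(n,b,\varepsilon)\le C_\varepsilon\,n^{1/(2b)}.$$

The left inequality follows from Theorem 4.1 with $t=1$, since $(90b)^{1/b}\le90$. The right inequality is Theorem 5.1.

## 4 A Lower Bound for Involutive Generative Models

There is an easy bound when the conjugating map $g$ is well conditioned. The function $g_{1..b}$ is odd under $\mathcal I$, so it has mean zero under $\nu$. The Gaussian Poincaré inequality gives $\int|g_{1..b}|^2d\nu\le b\,\mathrm{Lip}(g)^2$, and hence
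$$\mathrm{ESJD}\le4b\,\mathrm{Lip}(g)^2\,\mathrm{Lip}(g^{-1})^2.\tag{1}$$
However, the distortions of $g$ and $g^{-1}$ can largely cancel in $\mathcal I$. In this section we assume nothing about $g$.

### 4.1 Proof of the Lower Bound

**Theorem 4.1 (Rank limits the jump distance).** *Let $\mathcal I$ be an involution of $\mathbb R^N$ of rank $b\ge1$ that is $L$-Lipschitz on $B_N$, where $L\ge1$. For every valid acceptance function,*
$$\mathrm{ESJD}\le\int|z-\mathcal Iz|^2\,d\nu\le81\,b^2L^{2b}.$$
*Consequently the spectral gap is at most $41b^2L^{2b}/n$, and $\Delta(t)\le1/2$ requires $t\ge n/(90bL^b)^2$.*

The plan is to show that a typical accepted point lies within $O(bL^{b-1})$ of the fixed set. We enlarge the fixed set $b$ times. Each enlargement can reduce its typical distance only by an additive constant and a factor $L$. For topological reasons, the last enlargement is the whole space.

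We use two standard facts. The Borsuk–Ulam theorem says that every continuous odd map $S^b\to\mathbb R^b$ has a zero. Under $\gamma$, every 1-Lipschitz function $f$ satisfies $\mathrm{Var}f\le1$ and $\gamma\{f\le\mathbb Ef-s\}\le e^{-s^2/2}$ for $s\ge0$.

The first lemma uses the Maurey–Pisier interpolation [13].

**Lemma 4.2.** *Let $f\ge0$ be 1-Lipschitz on $\mathbb R^N$. There is $w\in\mathbb R^N$ such that*
$$f^*(z)=\min_{0\le\theta\le\pi/2}f(z\cos\theta+w\sin\theta)$$
*is 1-Lipschitz, satisfies $0\le f^*\le f$, and obeys $\int(f-f^*)\,d\gamma\le\sqrt{\pi/2}\int|\nabla f|\,d\gamma$.*

*Proof.* The first two properties hold for every $w$. Let $Z,W$ be independent standard Gaussian vectors, and put $Z_\theta=Z\cos\theta+W\sin\theta$. For each $\theta$, the vector $Z_\theta$ and its derivative $\dot Z_\theta$ are independent and standard Gaussian. By Rademacher's and Fubini's theorems, almost surely $f$ is differentiable at $Z_\theta$ for almost every $\theta$. Therefore
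$$\mathbb E\bigl[f(Z)-\min_\theta f(Z_\theta)\bigr]\le\int_0^{\pi/2}\mathbb E|\nabla f(Z_\theta)\cdot\dot Z_\theta|\,d\theta=\frac\pi2\sqrt{\frac2\pi}\int|\nabla f|\,d\gamma.$$
Some value $w$ of $W$ does at least as well as the average. ∎

Fix cutoffs $R_0,\dots,R_b>0$, and let $F_0$ be the fixed set of $\mathcal I$. Define recursively
$$f_j=\min(\mathrm{dist}(\cdot,F_j),R_j),\qquad F_{j+1}=\{z: f_j^*(z)=0\text{ or }f_j^*(\mathcal Iz)=0\},$$
where $f_j^*$ and its point $w_j$ come from Lemma 4.2. The sets $F_j$ are nonempty, closed, increasing and $\mathcal I$-invariant.

**Lemma 4.3.** $F_b=\mathbb R^N$.

*Proof.* We use the standard extension over hemispheres [14]. Call a continuous map $e:S^i\to\mathbb R^N$ equivariant if $e(-\omega)=\mathcal Ie(\omega)$. If $z\notin F_b$, then the pair $z,\mathcal Iz$ is an equivariant map from $S^0$ that avoids $F_b$.

Suppose an equivariant map $e$ on $S^i$ avoids $F_{j+1}$. Extend it to the upper hemisphere of $S^{i+1}$ by
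$$(\omega\cos\theta,\sin\theta)\mapsto e(\omega)\cos\theta+w_j\sin\theta.$$
This avoids $F_j$, because $f_j^*(e(\omega))>0$. Extend it to the lower hemisphere by equivariance. The result still avoids the invariant set $F_j$.

After $b$ steps we have an equivariant map on $S^b$ that avoids $F_0$. Composing it with $g_{1..b}$ gives an odd map $S^b\to\mathbb R^b$ without zeros, which is impossible. ∎

*Proof of Theorem 4.1.* The first inequality is immediate. Take every cutoff equal to $R=3\sqrt N$. Let $\nu'$ be the restriction of $\nu$ to $A=\{|z|\le R,\ |\mathcal Iz|\le R\}$, and let $\|\cdot\|$ be the norm of $L^2(\nu')$. The measure $\nu'$ is $\mathcal I$-invariant and is dominated by $\gamma$.

For $z\in A$ we claim that
$$\min\bigl(f_j^*(z),f_j^*(\mathcal Iz)\bigr)\le Lf_{j+1}(z).\tag{2}$$
If $f_{j+1}(z)=R$, this follows from $f_j^*\le R$. Otherwise some $u\in F_{j+1}$ has $|z-u|=f_{j+1}(z)$, and $u\in B_N$. The 1-Lipschitz function $f_j^*$ vanishes at $u$ or at $\mathcal Iu$, which gives (2).

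Let $\mu_j$ and $\mu_j^*$ be the Gaussian means of $f_j$ and $f_j^*$. By (2), on $A$,
$$f_j\le|f_j-\mu_j|+(\mu_j-\mu_j^*)+\max\bigl(|f_j^*-\mu_j^*|,\,|f_j^*\circ\mathcal I-\mu_j^*|\bigr)+Lf_{j+1}.$$
The variance bound, Lemma 4.2 and the invariance of $\nu'$ give
$$\|f_j\|\le1+\sqrt{\pi/2}+\sqrt2+L\|f_{j+1}\|\le4+L\|f_{j+1}\|.$$
Since $f_b=0$ by Lemma 4.3, we obtain $\|f_0\|\le4bL^{b-1}$.

On $A$ we have $|z-\mathcal Iz|\le2Lf_0(z)$. This is clear if $f_0(z)=R$, and otherwise follows by comparing both points with a fixed point nearest to $z$. So $A$ contributes at most $64b^2L^{2b}$ to the integral.

Off $A$, use $|z-\mathcal Iz|^2\le4\max(|z|^2,|\mathcal Iz|^2)$ and the invariance of $\nu$. The contribution is at most
$$8\int_{|z|>R}|z|^2\,d\gamma\le8\cdot\frac9{64N}\int(|z|^2-N)^2\,d\gamma=\frac94 .$$
This proves the bound $81b^2L^{2b}$.

Testing with the $n$ coordinate functions shows that the spectral gap is at most $\mathrm{ESJD}/(2n)$.

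Finally, reversibility and the inequality $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$ give $\mathbb E|\phi_t-\phi_0|^2\le t\cdot\mathrm{ESJD}$, as in [15]. For independent $\phi,\phi'\sim\gamma_n$, the Chernoff bound gives
$$\mathbb P(|\phi-\phi'|^2\le n/25)=\mathbb P(\chi_n^2\le n/50)\le(e/50)^{n/2}<1/4.$$
Thus $\Delta(t)\le1/2$ forces $|\phi_t-\phi_0|^2>n/25$ with probability at least $1/4$, and so
$$t\cdot\mathrm{ESJD}\ge n/100.\tag{3}$$
The last claim follows. ∎

**Corollary 4.4 (Other targets).** *Suppose the target is $T_*\gamma_n$, where $T$ and $T^{-1}$ are $\kappa$-Lipschitz. If $\mathcal I$ has rank $b$ and is globally $L$-Lipschitz, the gap and decorrelation bounds of Theorem 4.1 hold for this target with $\kappa^2L$ in place of $L$.*

*Proof.* Conjugate the sampler by $T\times\mathrm{id}$. This preserves the rank, the validity of the acceptance function, the gap and the distance from independence. It multiplies the Lipschitz constant by at most $\kappa^2$. ∎

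By Caffarelli's contraction theorem [16], applied in both directions, this covers every target $e^{-V}$ with $\kappa^{-2}\mathrm{Id}\preceq\nabla^2V\preceq\kappa^2\mathrm{Id}$.

### 4.2 Networks that almost never reject make shorter jumps

**Theorem 4.5.** *In the Gaussian setting, let $\mathcal I$ have rank $b\ge1$ and be globally $L$-Lipschitz. If a valid acceptance function has $\mathrm{rej}<(9L)^{-b^2}$, then $\mathrm{ESJD}\le36\,b^2L^2\log(9L)$.*

*Proof.* A globally Lipschitz involution has $L\ge1$. Use the cutoffs $R_j=(2L)^{-j}$, and put $\delta_j=\max(\mathrm{rej},\gamma\{f_j<R_j\})$.

The gradient of $f_j$ vanishes almost everywhere on $\{f_j=R_j\}$. Lemma 4.2 and Markov's inequality therefore give
$$\gamma\{f_j^*<R_j/2\}\le\delta_j+2\sqrt{\pi/2}\,\delta_j/R_j\le4\delta_j/R_j.$$
If $f_{j+1}(z)<R_{j+1}$, the argument for (2) shows that $f_j^*<R_j/2$ at $z$ or at $\mathcal Iz$. This event has $\nu$-measure at most $8\delta_j/R_j$, and its Gaussian measure is larger by at most $\mathrm{rej}$. Hence $\delta_{j+1}\le9\delta_j/R_j$.

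Lemma 4.3 gives $\delta_b=1$, so
$$\delta_0\ge9^{-b}(2L)^{-b(b-1)/2}\ge(9L)^{-b^2}.$$
By the assumption on $\mathrm{rej}$, the function $d=\mathrm{dist}(\cdot,F_0)$ satisfies $\gamma\{d<1\}\ge(9L)^{-b^2}$. Concentration gives $\mathbb Ed\le1+b\sqrt{2\log9L}$. Since $|z-\mathcal Iz|\le2Ld(z)$ and $\mathrm{Var}\,d\le1$,
$$\sqrt{\mathrm{ESJD}}\le2L\bigl(2+b\sqrt{2\log9L}\bigr)\le6bL\sqrt{\log9L}.\qquad∎$$

By (3), such a network can achieve $\Delta(1)\le1/2$ only if $L=\Omega(b^{-1}\sqrt{n/\log n})$.

## 5 Optimality of the Lower Bound

The proof of Theorem 4.1 loses a factor $L$ at each of $b$ stages. We now show that one network can realize all of these factors.

Our layers are **shears** $z\mapsto z+u\,\sigma(w\cdot z)$, where $u\cdot w=0$ and $\sigma$ is a scalar network with one hidden layer. A shear is an additive coupling layer in rotated coordinates. It preserves volume, and replacing $u$ by $-u$ inverts it.

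### 5.1 Proof of Optimality

**Theorem 5.1 (Matching networks).** *For each $\varepsilon\in(0,1/2]$ there is $C_\varepsilon$ with the following property. For all $n,b\ge1$ there are $m$ and a volume-preserving involutive network of rank $b$ on $\mathbb R^{n+m}$ whose Metropolis–Hastings chain for $\gamma_n$ has $\Delta(1)\le\varepsilon$ and $\mathrm{rej}\le\varepsilon$. The network is a permutation block conjugated by a rigid motion and finitely many shears. It can be chosen $C_\varepsilon n^{1/(2b)}$-Lipschitz on all of $\mathbb R^N$ with sine activations, or on $B_N$ with sigmoid activations.*

Here is an outline. We start with a reflection of $v\in\mathbb R^b$, and twist it so that it also negates a long vector $y$ whenever $v$ lies in a large spherical shell. We then slide the equator of the shell to its pole and shrink it by a factor $M$. This gives a smaller shell of one dimension less, on which the involution is again an isometry. After $b-1$ repetitions we have two pieces, on either side of a thin slab, that carry most of the Gaussian measure.

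Each modification takes place where the preceding involution is an isometry. The Lipschitz constant therefore stays $O(M)$, while $|y|$ can be as large as about $(M/3)^b$. Finally we restore volume preservation and pass to a network.

Fix $K\ge4$. Below, $C$ denotes constants that depend only on $K$. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$.

An **isotopy** is a smooth family $(G_s)_{0\le s\le1}$ of diffeomorphisms with $G_0=\mathrm{id}$, all equal to the identity outside one compact set. For smooth involutions, write $\mathcal J\rightsquigarrow_L\mathcal J'$ if some isotopy has $G_1\mathcal JG_1^{-1}=\mathcal J'$ and every $G_s\mathcal JG_s^{-1}$ is $L$-Lipschitz. This relation is transitive: reparametrize the isotopies to be constant near their endpoints, and concatenate them.

**Lemma 5.2 (Shrinking an equator).** *Let $j\ge2$ and $M\ge10K$. There is an isotopy $g_s$ of $\mathbb R^j$, supported in $\{1<|u|<2\}$, such that $h_s(u)=g_s(-g_s^{-1}(u))$ satisfies $\|Dh_s\|+|\partial_sh_s|\le CM$, and*
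$$h_1(u)=3e_j-u\quad\text{whenever}\quad\frac1M\le|u_{1..j-1}|\le\frac KM,\quad\Bigl|u_j-\frac32\Bigr|\le\frac KM.\tag{4}$$

*Proof.* Write $u=(x\omega,x')$ with $x\ge0$ and $\omega\in S^{j-2}$. Let $Q=[\frac1{10K},\frac1{10}]\times[-\frac1{10},\frac1{10}]$. For $0\le s\le1$, the rectangles
$$Q+\tfrac32\bigl(\cos\tfrac{\pi s}2,\sin\tfrac{\pi s}2\bigr)$$
lie in the half-annulus $\{x>0,\ 1<x^2+x'^2<4\}$. Multiply the velocity of this translation by a bump function that equals 1 on all the rectangles and has compact support in the half-annulus. This gives a planar isotopy that depends only on $K$.

Let $f_s$ apply this isotopy to $(x,x')$ and keep $\omega$ fixed. Its derivative is the planar derivative on the span of $\omega$ and $e_j$. On the orthogonal complement, it is multiplication by the ratio of the new and old values of $x$. The support stays away from $x=0$, so $f_s$ is smooth and $\|Df_s^{\pm1}\|+|\partial_sf_s|\le C$, independently of $j$.

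On $T=\{u:(x,x')\in Q+(0,\frac32)\}$, the map $u\mapsto f_1(-f_1^{-1}(u))$ acts by
$$(\omega;x,x')\mapsto(\omega;x+\tfrac32,x'-\tfrac32)\mapsto(-\omega;x+\tfrac32,\tfrac32-x')\mapsto(-\omega;x,3-x').$$
This is reflection through the point $o=\frac32e_j$.

Now put $\lambda=10K/M\le1$ and
$$\zeta_s(o+u)=o+\bigl(1-s(1-\lambda)\chi(5|u|)\bigr)u.$$
This radial isotopy is supported within distance $2/5$ of $o$, and its singular values lie in $[\lambda,C]$. The set $T$ lies within distance $1/5$ of $o$, where $\zeta_1$ is scaling by $\lambda$ about $o$. So $\zeta_1(T)$ is the set in (4), and $g_s=\zeta_s\circ f_s$ satisfies (4).

We have $\|Dg_s\|+|\partial_sg_s|\le C$ and $\|Dg_s^{-1}\|\le CM$, and hence $|\partial_sg_s^{-1}|\le CM$. The chain rule gives the bounds on $h_s$. ∎

We now work with $(v,y)\in\mathbb R^b\times\mathbb R^q$. Set
$$q=2^bn,\qquad M=10Kn^{1/(2b)},\qquad r_j=K^{-1/2}M^{j-1},\qquad c_j=-\tfrac32\sum_{i=2}^jr_ie_i,$$
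so that $c_1=0$. Define norms $H_j$ of the variables $(v_{j+1..b},y)$ by
$$H_b=\frac{|y|}{r_{b+1}},\qquad H_{j-1}^2=9H_j^2+\frac{v_j^2}{(Kr_{j-1})^2}.$$
Since $M\ge3$, every coordinate has weight at most $1/r_j$ in $H_j$. Thus $H_j$ is $(1/r_j)$-Lipschitz. For $1\le j\le b$, let
$$U_j=\{(v,y):\ r_j\le|(v-c_j)_{1..j}|\le Kr_j,\ H_j\le1\}.$$
Finally, let $\Lambda(v,y)=(2c_b-v,\,y)$. This is an isometric involution of rank $b$.

**Lemma 5.3 (Nested shells).** *There is a smooth involution $\mathcal J_1$ with $\Lambda\rightsquigarrow_{CM}\mathcal J_1$ and $\mathcal J_1=-\mathrm{id}$ on $U_1$. Moreover, $\gamma(U_1)\ge1-5K^{-1/2}$.*

*Proof.* For $j=b,\dots,1$ we construct $\mathcal J_j$ with $\Lambda\rightsquigarrow_{CM}\mathcal J_j$ and
$$\mathcal J_j(v,y)=(2c_j-v,\,-y)\quad\text{on }U_j.\tag{5}$$
The reflection in (5) preserves $H_j$ and $U_j$.

*The case $j=b$.* We use the classical Clifford matrices. On the exterior algebra of $\mathbb R^b$, which has dimension $2^b$, take exterior multiplication by $u$ minus its adjoint. Let $\Gamma(u)$ be the direct sum of $n$ copies of this operator. Then $\Gamma(u)$ is a skew $q\times q$ matrix, linear in $u$, with $\Gamma(u)^2=-|u|^2\mathrm{Id}$.

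Put $u=(v-c_b)/r_b$ and $\hat u=u/|u|$, and define
$$\alpha=\tfrac\pi2\bigl(1-\chi(2|u|)\bigr)\chi(|u|/K)\chi(H_b),\qquad G_s(v,y)=\bigl(v,\,e^{s\alpha\Gamma(\hat u)}y\bigr).$$
This is an isotopy. Indeed, $\alpha$ has compact support and vanishes near $u=0$. Also $G_s$ preserves $|y|$, and hence $\alpha$, so replacing $\alpha$ by $-\alpha$ inverts it.

Because $\Gamma$ is odd,
$$G_s\Lambda G_s^{-1}(v,y)=\bigl(2c_b-v,\ \cos(2s\alpha)\,y-\sin(2s\alpha)\,\Gamma(\hat u)y\bigr).$$
On the support of $\alpha$ we have $|u|\ge1/2$ and $|y|\le2Mr_b$. The derivative in $v$ is therefore at most $CM$, and the derivative in $y$ is at most $C$. On $U_b$ we have $\alpha=\pi/2$, so $s=1$ gives (5).

*From $j$ to $j-1$.* Put $u=(v-c_j)_{1..j}/r_j$ and $\theta=\chi(3H_j)$. Let $G_s$ replace $u$ by $g_{s\theta}(u)$, with $g$ from Lemma 5.2, and fix the remaining coordinates. This is an isotopy supported in the interior of $U_j$.

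Outside $U_j$, the conjugate $G_s\mathcal J_jG_s^{-1}$ equals $\mathcal J_j$. On $U_j$, by (5), it acts as
$$(u,v_{j+1..b},y)\mapsto\bigl(h_{s\theta}(u),-v_{j+1..b},-y\bigr).$$
Since $|\nabla\theta|\le C/r_j$, its derivative there, in the original coordinates, has norm at most
$$\|Dh\|+r_j|\partial_sh|\,|\nabla\theta|+1\le CM.$$
The new Lipschitz constant is at most the *maximum* of this number and the old constant. In particular, $C$ does not grow with the number of steps. Set $\mathcal J_{j-1}=G_1\mathcal J_jG_1^{-1}$.

On $U_{j-1}$ we have $H_j\le1/3$ and $|v_j|\le Kr_{j-1}$. Hence $\theta=1$, the vector $u$ lies in the set in (4), and the point lies in $U_j$. Since $c_{j-1}=c_j+\frac32r_je_j$, equation (4) gives (5) for $j-1$.

*The measure of $U_1$.* We have $U_1=\{K^{-1/2}\le|v_1|\le K^{1/2},\ H_1\le1\}$. The condition on $v_1$ fails with probability at most $K^{-1/2}+K^{-1}$. Also
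$$\mathbb EH_1^2=\frac1K\sum_{i=2}^b\Bigl(\frac9{M^2}\Bigr)^{i-2}+\frac{9^{b-1}2^bnK}{M^{2b}}\le\frac3K.$$
Markov's inequality completes the proof. ∎

The map $\mathcal J_1$ need not preserve volume. We spread its Jacobian over many further auxiliary variables, which changes neither the rank nor, in the limit, the Lipschitz bound.

**Lemma 5.4 (Removing the Jacobian).** *Suppose $\Lambda\rightsquigarrow_L\mathcal J$ on $\mathbb R^d$. For all large $k$ there is a volume-preserving isotopy $\widetilde G_s$ of $\mathbb R^d\times\mathbb R^k$ such that $\widetilde{\mathcal J}=\widetilde G_1(\Lambda\times\mathrm{id})\widetilde G_1^{-1}$ is $(L+1)$-Lipschitz and*
$$\widetilde{\mathcal J}(x,p)=\bigl(\mathcal Jx,\ |\det D\mathcal J(x)|^{-1/k}p\bigr)\quad\text{for }|p|\le k^{2/3}/2.\tag{6}$$

*Proof.* Let $X_s$ be the velocity field of the given isotopy $G_s$. Put $\rho=|p|/k^{2/3}$, $\tau=1/k$, and $Y_s(x,\rho)=\chi(\rho)X_{s\chi(\rho)}(x)$. Let $\widetilde G_s$ be the flow of
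$$\dot x=Y_s+\tau\rho\,\partial_\rho Y_s,\qquad\dot p=-\tau(\mathrm{div}_xY_s)\,p.$$
This field has compact support. It is smooth because $Y_s$ does not depend on $\rho$ for $\rho\le1$. Its divergence in $x$ is $\mathrm{div}_xY_s+\tau\rho\,\partial_\rho\mathrm{div}_xY_s$, and its divergence in $p$ is the negative of this. So the flow preserves volume.

Write $p(s)=e^{\tau\ell(s)}p(0)$. Then $\dot\ell=-\mathrm{div}_xY_s$ and $\dot\rho=\tau\rho\dot\ell$. The equations for $(x,\rho,\ell)$ form a closed system in which $k$ appears only through the parameter $\tau$. At $\tau=0$, the variable $\rho$ is constant and $x(1)=G_{\chi(\rho)}(x(0))$. By smooth dependence on parameters,
$$\widetilde{\mathcal J}(x,p)=\bigl(A(x,\rho,\tau),\ e^{\tau B(x,\rho,\tau)}p\bigr),\qquad A(\cdot,\rho,0)=G_{\chi(\rho)}\Lambda G_{\chi(\rho)}^{-1},$$
where $A$ and $B$ are smooth functions that do not otherwise depend on $k$. Outside a fixed compact set of $(x,\rho)$, we have $A=\Lambda x$ and $B=0$.

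The four blocks of $D\widetilde{\mathcal J}$ consequently have norms at most
$$\begin{pmatrix}L+O(k^{-1})&O(k^{-2/3})\\O(k^{-1/3})&1+O(k^{-1})\end{pmatrix}.$$
Since $L\ge1$, the Lipschitz constant is at most $L+o(1)$.

If initially $\rho\le1/2$ and $k$ is large, then $\rho<1$ throughout the backward and forward flows. In that case $A=\mathcal Jx$, and $B$ does not depend on $\rho$. Volume preservation gives $e^B|\det D\mathcal J|=1$, which is (6). ∎

The last lemma uses the splitting of divergence-free trigonometric fields into shears [17]. A related approximation of flows by coupling layers appears in [7].

**Lemma 5.5 (Passing to a network).** *The involution $\widetilde{\mathcal J}$ of Lemma 5.4 is a limit, in $C^1$ on compact sets, of globally $(L+2)$-Lipschitz maps $S(\Lambda\times\mathrm{id})S^{-1}$, where $S$ is a finite composition of sine shears.*

*Proof.* Translate the coordinates so that $\Lambda$ is linear and diagonal. Choose a cube $[-P,P]^{d+k}$ whose interior contains the support of $\widetilde G_s$, and extend the velocity field periodically. The corresponding conjugate of $\Lambda\times\mathrm{id}$ agrees with $\widetilde{\mathcal J}$ on the cube. Its derivative is periodic, because $\Lambda\times\mathrm{id}$ preserves the period lattice. Hence it is $(L+1)$-Lipschitz.

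Approximate the periodic field, in spatial $C^2$ and uniformly in time, by freezing time on short intervals and truncating its Fourier series. The flows converge in $C^1$. Each truncated field is a finite sum of terms $u\sin(w\cdot z+\beta)$, with $u\cdot w=0$ because the divergence vanishes. The time-$h$ flow of such a term is exactly the shear $z\mapsto z+hu\sin(w\cdot z+\beta)$.

Composing these shears once each approximates the time-$h$ flow of their sum with $C^1$ error $O(h^2)$. The Lie–Trotter products therefore converge in $C^1$, and so do their inverses. All these maps commute with lattice translations, so the convergence is uniform on the whole space. Take sufficiently accurate approximations as $P\to\infty$. ∎

*Proof of Theorem 5.1.* Take $K=100/\varepsilon^2$, so that $\gamma(U_1)\ge1-\varepsilon/2$. Let the auxiliary variable be
$$\psi=(\xi,\eta,v,p)\in\mathbb R^n\times\mathbb R^{q-n}\times\mathbb R^b\times\mathbb R^k.$$
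Make the orthogonal change of coordinates
$$y=\bigl((\phi-\xi)/\sqrt2,\ \eta\bigr),\qquad y'=(\phi+\xi)/\sqrt2.$$
Apply Lemmas 5.3–5.5 to $(v,y,p)$, leaving $y'$ fixed.

Since $N\ge2b$, the central map $\Lambda\times\mathrm{id}$ is conjugate by a rigid motion to a permutation block with $b$ transpositions. We obtain volume-preserving involutive networks $\mathcal I_i$ of rank $b$. Their Lipschitz constants are at most $CM+2$, and they converge to $\widetilde{\mathcal J}$ in $C^1$ on compact sets.

Sigmoid networks with one hidden layer are dense in $C^1$ on compact intervals [18, Theorem 3]. Replacing each sine by a sufficiently accurate sigmoid network preserves this convergence and gives Lipschitz constant at most $CM+3$ on $B_N$.

It remains to analyze the chain. Let $W$ be the open set where $(v,y)$ lies in the interior of $U_1$ and $|p|<k^{2/3}/2$. By (6), on $W$ the map $\widetilde{\mathcal J}$ is the orthogonal transformation
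$$(\phi,\xi,\eta,v,p)\mapsto(\xi,\phi,-\eta,-v,p).$$
The condition on $p$ fails with probability at most $4k^{-1/3}$. Taking $k$ large, we may choose a compact set $W_0\subset W$ with $\gamma(W_0)>1-\varepsilon$. On $W_0$, the Metropolis–Hastings acceptance functions $a_i$ tend uniformly to 1. Hence $\mathrm{rej}\le\varepsilon$ for large $i$.

Let $\Theta_i(z)$ be $z$ with $\xi$ replaced by $(\mathcal I_iz)_{1..n}$. These maps converge to the identity in $C^1$ on a neighborhood of $W_0$. For large $i$ they are therefore injective on $W_0$. Also, $\det D\Theta_i$ and $\gamma(\Theta_iz)/\gamma(z)$ tend uniformly to 1 there. Thus the image of $a_i\gamma|_{W_0}$ under $\Theta_i$ is at most $(1+o(1))\gamma_N$ and has mass $\gamma(W_0)-o(1)$.

Project this image onto the first $2n$ coordinates. The result is dominated both by $\mathrm{Law}(\phi_0,\phi_1)$ and by $(1+o(1))\gamma_{2n}$. It follows that
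$$\Delta(1)\le1-\gamma(W_0)+o(1),$$
which is less than $\varepsilon$ for large $i$. ∎

The bound of Theorem 4.1 on the jump distance is also sharp for smaller values of $L$, up to a constant factor in $L$. Given $L\ge C_{1/2}$, apply Theorem 5.1 with sine activations to the first
$$n'=\min\bigl(n,\lfloor(L/C_{1/2})^{2b}\rfloor\bigr)$$
coordinates, and leave the others fixed. The network is $L$-Lipschitz, and (3) gives $\mathrm{ESJD}\ge n'/100$.

## 6 Discussion

This paper has shown that the central block of an involutive network determines, up to a constant factor, the best Lipschitz constant with which it can sample a Gaussian in one step to fixed accuracy. A central matrix block costs order $n^{1/2}$. The two transpositions used for universality in [1] cost order $n^{1/4}$, however the surrounding layers are improved. A dimension-free constant requires rank $\Omega(\log n)$, and logarithmic rank is enough.

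A central function block has rank $N/2$ and avoids the obstruction. The experiments in [1] use such a block, and our results give a reason to prefer it in high dimensions.

The construction is an existence result. We have not bounded its depth or its number of auxiliary variables. It controls the network as a whole, and (1) shows that at low rank the two halves of the network must still be poorly conditioned. We have also not determined the optimal dependence on $\varepsilon$, or the trade-off for rejection probabilities between those of Theorems 4.5 and 5.1.
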